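# The Length of the Coordination Control Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the iteration by which Komenda, Masopust, and van Schuppen proposed to reconcile the supervisor of a coordinator with two local supervisors. We continue the iteration through the ordinals and ask in which round it stops. For finite generators, complete observation, and regular conditionally decomposable specifications, the possible answers are exactly the ordinals below $\omega^\omega$, and the answer is computable. All these ordinals occur for one fixed plant satisfying the observer and local control consistency conditions. If the specification is given by generators of its two projections, deciding whether finitely many rounds suffice is EXPTIME-complete. The bound $\omega^\omega$ and the computability of the ordinal extend to every monotone operator definable in the monadic second-order logic of the infinite tree.

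**Keywords:** Discrete-event systems, coordination control, termination, closure ordinals, tree automata.

## 1 Introduction

In this paper, we study the running time of a synthesis procedure for coordination control. In this architecture, two subsystems have local supervisors, and a third supervisor controls a coordinator carrying the shared events. The three supervisors computed in one pass may disagree, because the coordinator may be allowed a word that a local supervisor cannot realize. Komenda, Masopust, and van Schuppen [1, Section 5] suggest deleting such words, recomputing the supervisors, and repeating. They leave open whether this terminates.

After infinitely many rounds, one can continue with whatever has survived. The procedure then stops at some ordinal, which we call its *length*. We ask which lengths occur, and whether the length can be determined without running the procedure.

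It is known that a single correction on the coordinator alphabet gives the supremal solution if the languages involved are nonconflicting, in particular if they are prefix-closed [2,3]. The closest results without that assumption come from logic. Blumensath, Otto, and Weyer [4] decide whether a positive monadic second-order induction on trees has a finite bound. Milanese and Venema [5] realize every ordinal below $\omega^\omega$ as a closure ordinal of the two-way $\mu$-calculus, and Niwiński, Parys, and Skrzypczak [6] prove a dichotomy for ranks of well-founded witnesses in trees. The bound $\omega^\omega$ is known for automatic well-founded orders [7,8]. To our knowledge, computability of the exact transfinite length of monadic inductions on the tree is new.

Our method follows an idea used for finite bounds by Colcombet and Löding [9] and Bojańczyk [10]. A quantitative condition is replaced by a definable one that is equivalent to it on regular objects. Here the definable condition is the absence of a chain of a given order type.

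Sections 2 and 3 fix the notation and define the iteration. Section 4 realizes every length below $\omega^\omega$ (Theorem 4). Section 5 shows that a definable well-founded order has a chain as long as its height (Theorem 7). Section 6 deduces that no other length occurs and that the length is computable (Theorem 13). Section 7 settles the complexity of termination (Theorem 15), and Section 8 concludes. The published results we use are stated in the Appendix.

## 2 Preliminaries and definitions

We use the terminology of [1]. A generator $G$ is a deterministic finite automaton with a partial transition function. Its generated and marked languages are $L(G)$ and $L_m(G)$. The prefix closure of $M$ is $\overline M$, and $\parallel$ is the synchronous product. A language $M\subseteq L=\overline L$ is *controllable* with respect to $L$ if $\overline M\Sigma_u\cap L\subseteq\overline M$, where $\Sigma_u$ is the set of uncontrollable events. We write $\operatorname{supC}(M,L)$ for the largest controllable sublanguage of $M\cap L$.

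Let $\Sigma_1\cap\Sigma_2\subseteq\Sigma_k\subseteq\Sigma_1\cup\Sigma_2$. The natural projections onto $\Sigma_k^*$ and $(\Sigma_i\cup\Sigma_k)^*$ are denoted by $P_k$ and $P_{i+k}$. A language $K$ is *conditionally decomposable* if $K=P_{1+k}(K)\parallel P_{2+k}(K)$.

An *instance* consists of generators $G_1,G_2,G_k$ over these alphabets, the set $\Sigma_u$, and a regular specification $K\subseteq L_m(G_1\parallel G_2\parallel G_k)$ such that $K$ and $\overline K$ are conditionally decomposable. We put $L_i=L(G_i)$ for $i=1,2,k$, and $K_i=P_{i+k}(K)$ for $i=1,2$. A language $M\subseteq K$ is *conditionally controllable* if $P_k(M)$ is controllable with respect to $L_k$ and each $P_{i+k}(M)$ is controllable with respect to $L_i\parallel\overline{P_k(M)}$.

The *stages* of a monotone operator $\Phi$ on languages over $\Sigma$ are $Y_0=\Sigma^*$ and $Y_{\alpha+1}=\Phi(Y_\alpha)$, with intersections at limit ordinals. Its *closure ordinal* $\kappa$ is the least $\alpha$ with $Y_{\alpha+1}=Y_\alpha$. Ordinals below $\omega^\omega$ are represented in Cantor normal form.

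In a well-founded strict partial order, the *rank* of $w$ is $\operatorname{rk}(w)=\sup\{\operatorname{rk}(v)+1\mid v\prec w\}$, and the *height* is $\sup_w(\operatorname{rk}(w)+1)$. Thus the set of elements below $w$ has height $\operatorname{rk}(w)$. A *chain* is a linearly ordered subset. Its order type is at most the height.

*Definable* means definable in monadic second-order logic (MSO) in the tree $\Sigma^*$ with the successor functions $w\mapsto wa$. Regular languages are definable, and so are transitive closure and well-foundedness of a definable relation. For each $\alpha<\omega^\omega$, one can effectively express that a set is a chain of type $\alpha$.

## 3 The iteration

**Definition 1.** For an instance and an ordinal $\alpha$, *round $\alpha$* computes

$$
\begin{aligned}
Y_\alpha&=\bigcap_{\beta<\alpha}\bigl(P_k(M_{1,\beta})\cap P_k(M_{2,\beta})\bigr),\\
N_\alpha&=\operatorname{supC}\bigl(P_k(K)\cap Y_\alpha,\ L_k\bigr),\\
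M_{i,\alpha}&=\operatorname{supC}\Bigl(K_i\cap\bigcap_{\beta<\alpha}M_{i,\beta},\ L_i\parallel\overline{N_\alpha}\Bigr),\qquad i=1,2,
\end{aligned}
$$

where an empty intersection is the set of all words. The *length* $\tau$ is the least $\alpha$ such that $N_\alpha\subseteq P_k(M_{i,\alpha})$ for $i=1,2$.

Round $0$ is the computation $(*)$ of [1], every successor round is the computation $(**)$, and the stopping test is the one used there.

We also consider the *strict variant*, in which the first argument in the last line is additionally intersected with $P_k^{-1}(N_\alpha)$. All numbered results hold for both variants. Let $N^\flat$ stand for $\overline N$ in the original variant and for $N$ in the strict one. Define the monotone operators

$$
\begin{aligned}
F_i(N)&=\operatorname{supC}\bigl(K_i\cap P_k^{-1}(N^\flat),\ L_i\parallel L_k\bigr),\\
\Phi(Y)&=\bigcap_{i=1,2}P_k\Bigl(F_i\bigl(\operatorname{supC}(P_k(K)\cap Y,L_k)\bigr)\Bigr).
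\end{aligned}\tag{1}
$$

**Lemma 2.** *We have $M_{i,\alpha}=F_i(N_\alpha)$. The languages $Y_\alpha$ are the stages of $\Phi$. The length $\tau$ is the least $\alpha$ with $N_{\alpha+1}=N_\alpha$, and $\tau\le\kappa\le\tau+1$.*

*Proof.* Let $N$ be controllable with respect to $L_k$, and let $M\subseteq L_i\parallel\overline N$. If $s\in\overline M$, $a\in\Sigma_u$, and $sa\in L_i\parallel L_k$, then $P_k(sa)\in\overline N$. Hence $M$ is controllable with respect to $L_i\parallel\overline N$ if and only if it is controllable with respect to $L_i\parallel L_k$, as observed in [2].

The languages $Y_\alpha$ and $N_\alpha$ decrease. By induction, $F_i(N_\alpha)\subseteq F_i(N_\beta)=M_{i,\beta}$ for $\beta<\alpha$. The intersection with the earlier supervisors is therefore redundant, and $M_{i,\alpha}=F_i(N_\alpha)$. It follows that $Y_\alpha=\bigcap_{\beta<\alpha}\Phi(Y_\beta)$, which is the second claim.

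The stopping test says that $N_\alpha\subseteq Y_{\alpha+1}$, or equivalently $N_{\alpha+1}=N_\alpha$. This follows from $Y_{\alpha+1}=Y_\alpha$ and implies $Y_{\alpha+2}=Y_{\alpha+1}$. ∎

The strict variant ends with the supremal conditionally controllable sublanguage of $K$. Indeed, in this variant $P_k(M_{i,\tau})=N_\tau$. So $M_{1,\tau}\parallel M_{2,\tau}$ is a sublanguage of $K$ with projections $M_{1,\tau}$, $M_{2,\tau}$, and $N_\tau$, and it is conditionally controllable. Conversely, by induction, the three projections of any conditionally controllable sublanguage survive every round.

## 4 Iterations of a prescribed length

We first show that the iteration can simulate a simple kind of rewriting.

A *rule system* over an alphabet $\Gamma$ consists of a regular language $W$ and finitely many rules $r=(U_r;V_{r,1},\dots,V_{r,m_r})$, whose components are regular languages. For $X\subseteq W$, let

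$$X'=\{zx\in X\mid \text{for some rule } r,\ x\in U_r\text{ and } zV_{r,j}\cap X\ne\emptyset\text{ for all } j\}.$$

Put $X_0=W$ and $X_{\alpha+1}=X_\alpha'$, with intersections at limits. The *length* of the system is the least $\mu$ with $X_{\mu+1}=X_\mu$.

**Lemma 3.** *From generators for a rule system of length $\mu$, one can construct in polynomial time generators $G_1,G_2,G_k$ and generators for $K_1,K_2$ of an instance of length $\max(1,\mu)$. The plant does not depend on $W$, and $G_k=P_k(G_1)\parallel P_k(G_2)$.*

*Proof.* Add the rule $(\Gamma^*;\emptyset)$, which does not change $X'$. Let $E=\{e_1,e_2\}$ and $\Sigma_k=\Gamma\cup E\cup\{f\}$, with all these events controllable. The alphabet $\Sigma_i$ consists of $\Sigma_k$, private controllable events $c_{i,r}$, and private uncontrollable events $u_{i,r,j}$.

Let $L_i$ consist of the words in which every $u_{i,r,j}$ is immediately preceded by $c_{i,r}$ or by $f$. All states of $G_i$ are marked. The coordinator $P_k(G_1)\parallel P_k(G_2)$ then generates and marks $\Sigma_k^*$.

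Let $B_i$ be the set of words of $L_i$ containing none of $e_1,e_2,f$. Define $K_i=A_i\cup B_if$, where

$$
A_i=P_k^{-1}(WE)\cap\Bigl(\Gamma^*e_{3-i}\ \cup\ \bigcup_r\Gamma^*c_{i,r}U_r\,e_i\ \cup\ \bigcup_{r,j}\Gamma^*c_{i,r}u_{i,r,j}V_{r,j}\,e_{3-i}\Bigr).
$$

The private events select the term of the union, so $K_i$ has a generator of polynomial size.

Let $K=K_1\parallel K_2$. Because of the added rule, $P_k(K_i)=WE\cup\Gamma^*f$ for both $i$. Hence $P_{i+k}(K)=K_i$. Moreover, $\overline{K_i}=B_i\cup K_i$. So a word of $\overline{K_1}\parallel\overline{K_2}$ either belongs to $K$ or can be extended to a word of $K$ by $f$. Thus $K$ and $\overline K$ are conditionally decomposable.

Now let $N$ be $XE$ or $XE\cup\Gamma^*f$, where $X\subseteq W$. We compute $F_i(N)$. The projection of a word of $K_i$ lies in $\overline N$ only if it lies in $N$, so the two variants agree.

Uncontrollable events are enabled only after $f$ and after the events $c_{i,r}$. After $f$ they violate the specification, so $B_if$ is removed. A prefix $zc_{i,r}$ can be kept only if each $zc_{i,r}u_{i,r,j}$ can be completed, that is, only if $zV_{r,j}\cap X\neq\emptyset$ for all $j$. Removing the words with a prefix that fails this test leaves a controllable language. Therefore

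$$P_k(F_i(N))=X'e_i\cup Xe_{3-i}.$$

The intersection of these two projections is $X'E$. Since all coordinator events are controllable, $N_0=WE\cup\Gamma^*f$ and $N_\alpha=X_\alpha E$ for $\alpha\ge1$. The claim follows from Lemma 2. ∎

**Theorem 4.** *There are fixed generators $G_1,G_2,G_k$ such that every ordinal $\alpha<\omega^\omega$ is the length of an instance with these generators. The projections $P_k,P_{1+k},P_{2+k}$ are observers and locally control consistent, in the sense of [1], for the plant language. The same holds for $P_k$ and each $L_i$.*

*Proof.* Take $\Gamma=\{0,1\}$ and the single rule $(1\Gamma^*;0\Gamma^*)$. If $W$ is prefix-free, then $X'$ consists of the words of $X$ for which $X$ contains a lexicographically smaller word. If $W$ is also lexicographically well-ordered, each step deletes exactly the least remaining word. The length of the system is then the order type of $W$.

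The language $(1^*0)^d$ is prefix-free and has type $\omega^d$. For $\alpha=\omega^{d_0}+\dots+\omega^{d_m}$, apply Lemma 3 to

$$W=\bigcup_{j=0}^m1^j0\,(1^*0)^{d_j}.$$

For $\alpha=0$, take the same plant and $K=\{\varepsilon\}$.

Neither subsystem ever blocks a coordinator event. Hence, for each projection $P$ and language $L$ in the statement, $s\in L$ and $P(s)t\in P(L)$ imply $st\in L$. This gives both the observer property and local control consistency. ∎

For prefix-closed specifications, these conditions on the plant and this choice of coordinator ensure that round $0$ already gives the globally optimal solution [1, Section 7].

**Example 5.** For $W=1^*0$, we have $N_n=1^n1^*0E$ for $n\geq1$, so no finite round passes the stopping test. For $W=01^*0\cup\{10\}$, the intersection of all the languages $N_n$ is $10E$, whereas $N_{\omega+1}=\emptyset$. Thus even the limit of the finite rounds need not be the result. The choices $W=\{0,1\}^n$ and $W=(1^*0)^n$ give lengths $2^n$ and $\omega^n$ with $O(n)$ states. ◁

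## 5 Chains in definable orders

A well-founded order of height $\omega$ need not have an infinite chain, as a disjoint union of longer and longer finite chains shows. We prove that this cannot happen for definable orders, at any height.

Say that words $x,y$ *diverge* if they have no common first letter. Either of them may be empty. For a definable order $\prec$, Lemma A2 gives a morphism $h$ into a finite monoid such that, for diverging $x,y$, the truth of $zx\prec zy$ depends only on $h(z),h(x),h(y)$. The value $h(x)$ also determines whether $x$ is empty and, if not, its first letter.

**Lemma 6.** *A definable strict partial order with arbitrarily large finite chains has an infinite chain.*

*Proof.* Let $S$ be a large finite chain and $p_1$ the longest common prefix of its words. For some letter $a$, at least $(|S|-1)/|\Sigma|$ words of $S$ begin with $p_1a$. Choose a word $w_1=p_1x_1$ of $S$ that does not, and repeat with the words that do.

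This gives words $w_i=p_ix_i$ of $S$, for $i=1,\dots,n$, where $n$ grows with $|S|$. For $i<j$, we have $p_j=p_iz_{ij}$, where $z_{ij}$ is nonempty and diverges from $x_i$.

Color the pair $i<j$ by $(h(p_i),h(x_i),h(z_{ij}))$. For large $n$, Ramsey's theorem gives a monochromatic triple $i<j<l$. With $z=z_{ij}$, this means that

$$h(p_iz)=h(p_i),\qquad h(x_j)=h(x_i),\qquad h(zz)=h(z).$$

Consider the words $v_m=p_iz^mx_i$. For $m<m'$, the words $v_m$ and $v_{m'}$ consist of the common prefix $p_iz^m$ followed by the diverging words $x_i$ and $z^{m'-m}x_i$. These three words have the same images as $p_i$, $x_i$, and $zx_j$. So $v_m$ and $v_{m'}$ are comparable, because $w_i$ and $w_j$ are. ∎

**Theorem 7.** *A definable well-founded strict partial order has height below $\omega^\omega$, and it contains a chain whose type is its height.*

*Proof.* Let $C(\alpha)$ be the statement that every definable well-founded order of height at least $\alpha$ has a chain of type $\alpha$. The statements $C(0)$ and $C(1)$ are trivial.

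*Sums.* Assume $C(\alpha)$ and $C(\beta)$ with $\beta>0$, and let the height be at least $\alpha+\beta$. The set below any fixed $w$ is definable. By $C(\alpha)$, we have $\operatorname{rk}(w)\ge\alpha$ if and only if there is a chain of type $\alpha$ below $w$. So the elements of rank at least $\alpha$ form a definable suborder.

Its rank function satisfies $\alpha+\operatorname{rk}'(w)=\operatorname{rk}(w)$, so its height is at least $\beta$. It therefore has a chain of type $\beta$. Below the least element of that chain lies a chain of type $\alpha$. This proves $C(\alpha+\beta)$.

*Multiplication by $\omega$.* Assume $C(\alpha)$ with $\alpha>0$, and let the height be at least $\alpha\cdot\omega$. Write $v\prec'w$ if some chain of type $\alpha$ below $w$ has least element $v$. This is a definable strict order contained in $\prec$.

By the case of sums, $\prec$ has chains of type $\alpha\cdot n$ for all $n$. Hence $\prec'$ has arbitrarily large finite chains. By Lemma 6 and well-foundedness, there is a sequence $v_0\prec'v_1\prec'\cdots$. The union of the chains witnessing its steps has type $\alpha\cdot\omega$. This proves $C(\alpha\cdot\omega)$.

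Thus $C(\alpha)$ holds for all $\alpha<\omega^\omega$. It remains to bound the height, for which we use Delhommé's decomposition argument [7].

Classify the words below $w$ by their longest common prefix $z$ with $w$ and by the image of the remaining suffix. This writes the set below $w$ as a finite union of *pieces* $z\,h^{-1}(m)$. Up to isomorphism, the order on a piece depends only on $h(z)$ and $m$. So the pieces, over all $w$, have only finitely many heights.

Suppose that $w$ has rank $\omega^d$. There is a chain of type $\omega^d$ below $w$. In every finite partition of $\omega^d$ one part has type $\omega^d$, so some piece below $w$ has height exactly $\omega^d$. This is possible for only finitely many $d$. Since the ranks form an initial segment of the ordinals, the height is below $\omega^\omega$. ∎

## 6 Computation of the length

The order in which the iteration removes words is not given to us as a definable relation. We therefore work with the *reasons* for removal, which we represent by strategies in a game.

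### 6.1 Query games

A *query game* over $\Sigma$ has finitely many states, including a start state $q_0$ and a query state $q_?$. Every state other than $q_?$ has an integer priority and belongs to one of two players, Keeper and Remover. Positions are pairs $(w,q)$ of a word and a state. There are finitely many moves. Each leads from a given state to a given state and does one of the following:

- leaves the word unchanged;
- appends a given letter;
- deletes a given last letter;
- checks that the word is empty.

The game is played for a language $Y$. A play reaching $(v,q_?)$ ends with the *query* $v$, and Keeper wins it if and only if $v\in Y$. Elsewhere, a player who cannot move loses. Keeper wins an infinite play if and only if the highest priority seen infinitely often is even. The game defines the monotone operator

$$Y\mapsto\{w\mid\text{Keeper wins from }(w,q_0)\text{ for }Y\}.$$

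**Lemma 8.** *The operator $\Phi$ of (1) is defined by a query game, computable in polynomial time from $G_1,G_2,G_k$ and generators for $K_1,K_2$.*

*Proof.* Operators defined by query games are closed under intersection (Remover chooses a game) and composition (a query starts the next game). In both cases the sizes essentially add. For prefix closure, Keeper appends letters and then queries, and loses if she appends forever.

It remains to treat operators of the form

$$\Psi(Y)=P_k\bigl(\operatorname{supC}(J\cap P_k^{-1}(Y),L)\bigr),$$

where $J\subseteq L=\overline L$ are regular. These include the local computations, the operator $\operatorname{supC}(\cdot,L_k)$, and intersection with $P_k(K)$. For the last one, take $J=K_1$ and regard all events as controllable.

A product construction gives a generator $H$ with $L(H)=L$ and $L_m(H)=J$. A *configuration* is a pair $(w,p)$ of a word over $\Sigma_k$ and a state of $H$. A transition from $p$ to $p'$ under $a$ leads from $(w,p)$ to $(wP_k(a),p')$. Call $(w,p)$ *final* if $p$ is marked and $w\in Y$.

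Call a set of configurations *viable* if it is closed under uncontrollable transitions and each of its elements has a path inside the set to a final configuration. Let $S$ be the union of all viable sets, which is viable.

The words whose paths from the initial configuration stay in $S$ and end in a final configuration form a controllable language. Conversely, the prefixes of any controllable sublanguage of $J\cap P_k^{-1}(Y)$ reach a viable set. So these words form exactly the supremal controllable sublanguage.

Membership in $S$ is tested by the following game; compare the Büchi game of [11]. At a configuration, Remover either *interrupts* by taking an uncontrollable transition or lets Keeper move. Keeper takes any transition or, if the state is marked, may query the current word. Keeper wins an infinite play if and only if it has infinitely many interruptions.

From $S$, Keeper wins by following shortest paths in $S$ to final configurations. Conversely, her winning configurations are closed under uncontrollable transitions. If Remover never interrupts, her winning strategy leads through winning configurations to a final one. Her winning configurations thus form a viable set, so they are exactly $S$.

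In the game for $w\in\Psi(Y)$, Remover may first query $w$. Otherwise Keeper chooses a marked state $p$ and must walk backwards from $(w,p)$ to the initial configuration in finitely many steps. At every configuration of this walk, including both ends, Remover may switch to the test for $S$. ∎

### 6.2 Certificates

Fix a query game with operator $\Phi$, stages $Y_\alpha$, and closure ordinal $\kappa$. A word outside $Y_\kappa$ is *removed*. For such a word, let $\rho(w)$ be the ordinal $\alpha$ with $w\in Y_\alpha\setminus Y_{\alpha+1}$. Then $\kappa=\sup_w(\rho(w)+1)$.

Let $D\subseteq\Sigma^*$, and let $\sigma$ be a positional strategy of Remover. For $w\in D$, say that $w$ *asks* $v$ if some play from $(w,q_0)$ consistent with $\sigma$ ends with the query $v$. The pair $(D,\sigma)$ is a *certificate* if

1. $\sigma$ wins from $(w,q_0)$ for the language $\Sigma^*\setminus D$, for every $w\in D$, and
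2. there is no infinite sequence of words of $D$ in which each asks the next.

It is *complete* if, in addition, $\Sigma^*\setminus D\subseteq\Phi(\Sigma^*\setminus D)$.

A certificate induces a well-founded order on $D$: we put $v\prec w$ if $v$ is reached from $w$ by asking one or more times.

**Lemma 9.** *In every certificate, each $w\in D$ is removed and $\rho(w)\le\operatorname{rk}(w)$. In a complete certificate, $D$ is the set of all removed words. There is a complete certificate with $\operatorname{rk}=\rho$.*

*Proof.* We use induction on $\alpha=\operatorname{rk}(w)$. Every word $v$ asked by $w$ has $\rho(v)<\alpha$, so $v\notin Y_\alpha$. Hence $\sigma$ wins from $(w,q_0)$ for $Y_\alpha$, and $w\notin Y_{\alpha+1}$.

If the certificate is complete, then $\Sigma^*\setminus D$ is contained in every stage, by monotonicity. This gives the second claim.

For the last claim, let $R_\alpha$ be Remover's winning region for $Y_\alpha$. By Lemma A3, some positional strategy $\sigma_\alpha$ wins from all of $R_\alpha$. For a position $p\in\bigcup_\alpha R_\alpha$, let $\theta(p)$ be the least $\alpha$ with $p\in R_\alpha$. Let $\sigma$ play as $\sigma_{\theta(p)}$ at $p$, and let $D$ be the set of removed words.

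Consider a play consistent with $\sigma$ from $(w,q_0)$, where $w\in D$. The value of $\theta$ starts at $\rho(w)$ and never increases, and Remover is never stuck. If the play is infinite, $\theta$ is eventually constant. The play then follows a single winning strategy, so Remover wins it. If the play ends with a query $v$, then $v\notin Y_{\rho(w)}$, so $v\in D$ and $\rho(v)<\rho(w)$.

Thus $(D,\sigma)$ is a certificate with $\operatorname{rk}\le\rho$, and equality follows from the first claim. It is complete because $Y_\kappa$ is a fixed point. ∎

**Theorem 10.** *For an operator defined by a query game, $\kappa<\omega^\omega$ and $\kappa$ is computable. Every stage is regular, and an automaton for $Y_\alpha$ is computable from the game and $\alpha<\omega^\omega$.*

*Proof.* A positional strategy selects one of finitely many moves for each node and state. A pair $(D,\sigma)$ is therefore a finite tuple of subsets of the tree. By Lemma A3, being a certificate, being complete, and the order $\prec$ are all expressible in MSO in terms of these subsets. If the subsets are regular, then $\prec$ is definable and Theorem 7 applies.

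A complete certificate exists by Lemma 9, so a regular one exists by Lemma A1. Its height is at least $\kappa$ by Lemma 9 and is below $\omega^\omega$ by Theorem 7. Hence $\kappa<\omega^\omega$.

For $\alpha<\omega^\omega$, we claim that

$$\kappa<\alpha\iff\text{some complete certificate has no chain of type }\alpha.\tag{2}$$

If $\kappa<\alpha$, take the certificate with $\operatorname{rk}=\rho$, whose height is $\kappa$. Conversely, the condition on the right is expressible in MSO. If it has a solution, it has a regular solution. By Theorem 7, that solution has height below $\alpha$. Its height is at least $\kappa$, which proves (2).

So $\kappa<\alpha$ is decidable by Lemma A1. To compute $\kappa$, enumerate all Cantor normal forms until one satisfies $\kappa<\alpha+1$ but not $\kappa<\alpha$.

For each fixed word $w$, the same argument applied below $w$ gives

$$w\notin Y_\alpha\iff\text{some certificate has }w\in D\text{ and no chain of type }\alpha\text{ below }w.$$

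The right-hand side is one MSO formula with the free variable $w$. By Lemma A1, it defines an effectively regular language. ∎

**Corollary 11.** *The conclusions of Theorem 10 hold for every monotone operator $\Phi(Y)=\{w\mid\varphi(w,Y)\}$ given by an MSO formula $\varphi$ over the tree $\Sigma^*$.*

*Proof.* Take a nondeterministic parity tree automaton for $\varphi(w,X)$, reading trees labeled by $X$ and by a marker at $w$. By monotonicity, $w\in\Phi(Y)$ if and only if it accepts for some $X\subseteq Y$.

In the game, Keeper builds $X$ and a run outwards from $w$. At the current node she chooses a label and a transition. The marker must occur at the first node only. The transition must agree with the one chosen at the previous node, and it must use the initial state at the root.

Remover may query the node if its label puts it in $X$, or move to any neighbor other than the previous node. An infinite play eventually descends along a branch and is judged by the automaton's priorities.

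Every node is reached by a unique such path. Hence Keeper's winning strategies correspond to accepting runs with $X\subseteq Y$, and the game defines $\Phi$. ∎

### 6.3 The length of an instance

**Algorithm 12 (Length of the iteration).**

1. Construct the query game of Lemma 8.
2. Compute its closure ordinal $\kappa$ by Theorem 10.
3. If $\kappa=\beta+1$, compute $Y_\beta,Y_{\beta+1}$ and from them $N_\beta,N_{\beta+1}$. If $N_\beta=N_{\beta+1}$, return $\beta$.
4. In all other cases, return $\kappa$.

**Theorem 13.** *The lengths of instances are exactly the ordinals below $\omega^\omega$. Algorithm 12 computes the length of a given instance. For every $\alpha<\omega^\omega$, the languages $N_\alpha,M_{1,\alpha},M_{2,\alpha}$ are regular and computable.*

*Proof.* Lemmas 2 and 8 and Theorem 10 give $\tau\le\kappa<\omega^\omega$, and Theorem 4 realizes every such ordinal. The algorithm is correct because $\tau\le\kappa\le\tau+1$ and $\tau$ is the least $\alpha$ with $N_\alpha=N_{\alpha+1}$. By Lemma 2, the three languages of round $\alpha$ are obtained from $Y_\alpha$ by the usual effective operations on regular languages. ∎

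## 7 The termination problem

Algorithm 12 calls a general decision procedure for MSO. To decide only whether the length is finite, exponential time is enough.

**Problem 14 (TERMINATION).**
INSTANCE: An instance given by $G_1,G_2,G_k$, the set $\Sigma_u$, and generators for $K_1$ and $K_2$.
QUESTION: Is $\tau<\omega$?

**Theorem 15.** *TERMINATION is EXPTIME-complete. It is EXPTIME-hard even if all coordinator events are controllable and $G_k=P_k(G_1)\parallel P_k(G_2)$.*

*Proof.* By Lemma 2 and (2), $\tau<\omega$ if and only if the game of Lemma 8 has a complete certificate without a chain of type $\omega$. Such a chain exists exactly when there is an infinite sequence in $D$ in which each word is asked by the next.

We construct a two-way alternating parity automaton reading trees labeled by $(D,\sigma)$ and by the last letter of each node. It checks the last letters, visits every node $w$, and starts the following tests.

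- If $w\notin D$, it checks that Keeper wins from $(w,q_0)$ for $\Sigma_k^*\setminus D$.
- If $w\in D$, it checks that Remover wins all plays from $(w,q_0)$ consistent with $\sigma$, for the same language.
- If $w\in D$, it follows all these plays, restarting from $(v,q_0)$ after each query $v$. Every path must restart only finitely often.
- If $w\in D$, it follows all moves consistent with $\sigma$ backwards from $(w,q_?)$. Whenever it meets $(v,q_0)$ with $v\in D$, it also restarts from $(v,q_?)$. Again, every path must restart only finitely often.

These tests express, in order, completeness, the two conditions on a certificate, and the absence of a chain of type $\omega$. The automaton has polynomially many states and priorities, and an alphabet of at most exponential size. By Lemma A4, its emptiness is decidable in exponential time.

For hardness, take a pushdown game as in Lemma A5, with stack alphabet $\Pi$ and state set $Q$. Write its configurations as words of $\#\Pi^+Q$, with the top of the stack on the right, and let $w_0$ be the initial one. With new letters $a$ and $t$, put

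$$W=\#\Pi^+Q\ \cup\ \#\Pi^*t\ \cup\ \#a^+\ \cup\ \#a^*t.$$

Writing singletons without braces, we use the following rules:

- $(\gamma q;\,y,t)$ for every move $\gamma q\to y$ of Keeper;
- $(\gamma q;\,y_1,\dots,y_m,t)$ for every $\gamma\in\Pi$ and state $q$ of Remover, where $\gamma q\to y_j$ are all the moves from $\gamma q$;
- $(a;\,\varepsilon,t)$;
- $(\#\Gamma^*t;\,w_0)$, where $\Gamma$ is the whole alphabet.

Suppose that Remover wins from $w_0$. The game is finitely branching, so he wins within some number $n$ of moves. By induction on this number, $w_0\notin X_{n+1}$. Only the last rule applies to words ending in $t$, so $X_{n+2}$ contains none of them. Every other rule requires such a word, and hence $X_{n+3}=\emptyset$.

Suppose that Remover does not win from $w_0$. Let $X$ consist of the configurations from which he does not win and the words of $W$ ending in $t$. Then $X'=X$, so these words are never deleted. Consequently $\#a^n\in X_{n-1}\setminus X_n$ for every $n\ge1$, and the length is infinite.

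Lemma 3 completes the reduction. ∎

## 8 Conclusion

For regular instances under complete observation, the iteration of [1] can have any length below $\omega^\omega$ and no other. The observer and local control consistency conditions exclude none of these lengths. Nevertheless, the length and the supervisors of every round can be computed, and finite termination can be decided in exponential time from the local generators.

We have not determined the complexity of computing an infinite length, nor the largest length attainable with a given number of states.

## A Auxiliary results

**Lemma A1 (Rabin [12]).** *The MSO theory of the tree $\Sigma^*$ is decidable, and formulas translate effectively into nondeterministic parity tree automata. A satisfiable formula with free set variables has a solution in regular languages. A formula with one free word variable defines an effectively regular language.*

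**Lemma A2 (Läuchli and Savioz [13]).** *A definable binary relation is a finite union of relations $\{(zx,zy)\mid z\in Z,\ x\in U,\ y\in V\}$ with $Z,U,V$ regular.*

For fixed syntactic classes of $x$ and $y$ with respect to all these $U$ and $V$, membership of $(zx,zy)$ is a regular condition on $z$. A morphism recognizing these finitely many conditions, the languages $U$ and $V$, and the languages $a\Sigma^*$ has the properties used in Section 5.

**Lemma A3 (Emerson and Jutla [14]; see also [15]).** *In a parity game with finitely many priorities, every position is won by one of the players, and each player has one positional strategy that wins from the whole of that player's winning region. The winning regions are defined in the game graph by a fixed-point formula, and hence in MSO.*

**Lemma A4 (Vardi [16]).** *Emptiness of a two-way alternating parity tree automaton is decidable in time $(2^n s)^{p(n)}$ for a polynomial $p$, where $n$ bounds the numbers of states, priorities, and directions, and $s$ is the size of the transition table.*

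**Lemma A5 ([17,18]).** *Consider pushdown games whose states are divided between Keeper and Remover, whose moves rewrite the top stack symbol and the state, and whose bottom stack symbol is never popped. It is EXPTIME-hard to decide whether Remover can force the play from a given configuration to one in which Keeper is to move and cannot.*

## References

1. J. Komenda, T. Masopust, J. H. van Schuppen. Coordination control of discrete-event systems revisited. arXiv:1307.4332.
2. J. Komenda, T. Masopust, J. H. van Schuppen. A relaxed framework for coordination control of discrete-event systems. arXiv:1501.07859.
3. J. Komenda, T. Masopust, J. H. van Schuppen. On a distributed computation of supervisors in modular supervisory control. arXiv:1609.01458.
4. A. Blumensath, M. Otto, M. Weyer. Decidability results for the boundedness problem. *Log. Methods Comput. Sci.* 10(3), 2014.
5. G. C. Milanese, Y. Venema. Closure ordinals of the two-way modal $\mu$-calculus. WoLLIC 2019.
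6. D. Niwiński, P. Parys, M. Skrzypczak. A dichotomy theorem for ordinal ranks in MSO. STACS 2025.
7. C. Delhommé. Automaticité des ordinaux et des graphes homogènes. *C. R. Math.* 339, 2004.
8. B. Khoussainov, M. Minnes. Model-theoretic complexity of automatic structures. *Ann. Pure Appl. Logic* 161, 2009.
9. T. Colcombet, C. Löding. Regular cost functions over finite trees. LICS 2010.
10. M. Bojańczyk. Star height via games. LICS 2015.
11. A.-K. Schmuck, T. Moor, K. W. Schmidt. A reactive synthesis approach to supervisory control of terminating processes. IFAC World Congress 2020.
12. M. O. Rabin. Decidability of second-order theories and automata on infinite trees. *Trans. Amer. Math. Soc.* 141, 1969; and *Automata on Infinite Objects and Church's Problem*, AMS, 1972.
13. H. Läuchli, C. Savioz. Monadic second order definable relations on the binary tree. *J. Symb. Logic* 52, 1987.
14. E. A. Emerson, C. S. Jutla. Tree automata, mu-calculus and determinacy. FOCS 1991.
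15. I. Walukiewicz. Monadic second-order logic on tree-like structures. *Theoret. Comput. Sci.* 275, 2002.
16. M. Y. Vardi. Reasoning about the past with two-way automata. ICALP 1998.
17. A. K. Chandra, D. C. Kozen, L. J. Stockmeyer. Alternation. *J. ACM* 28, 1981.
18. I. Walukiewicz. Pushdown processes: games and model-checking. *Inform. Comput.* 164, 2001.
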